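\documentclass[letterpaper,10pt,conference]{ieeeconf}
\let\proof\relax
\let\endproof\relax
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[noadjust]{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{problem}{Problem}

\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{^\top}
\newcommand{\Kinf}{\mathcal{K}_{\infty}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\hth}{\hat{\theta}}
\newcommand{\tth}{\tilde{\theta}}

\title{\bf Joint Input-to-State Stability and Safety\\ in Modular Adaptive Control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Modular adaptive controllers use one damping term to obtain input-to-state stability (ISS) with respect to the parameter estimation error and another to obtain input-to-state safety (ISSf). The two terms can oppose each other. We ask when one locally Lipschitz controller can have both properties, assuming unconstrained inputs, an equilibrium interior to the safe set, and a relative degree condition. For matched parameters, we prove that ISS and an ISSf bound on initially safe trajectories can be achieved together if and only if the nominal system can be safely stabilized. The safe set may be unbounded and defined by several high order constraints, and the safety gain can be chosen freely. The stronger requirement that every inflated set of a prescribed barrier function be invariant can be incompatible with ISS. For one constraint and matched parameters, we characterize when it is compatible by a condition on the nominal system. For single-input systems, the only additional obstruction is an integral curve of the input vector field that escapes to infinity before the barrier function reaches zero. Under a compatibility condition and a growth bound, we also give an explicit Lyapunov function and safety filter that do not require matching.
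\end{abstract}

\section{Introduction}
Modular adaptive control separates the controller from the parameter estimator \cite{KK96}. The controller is made input-to-state stable (ISS) with respect to the estimation error, after which any estimator with a bounded error may be used. For matched parameters this is possible whenever the nominal system is stabilizable: by Sontag's redesign theorem \cite{Sontag89}, it suffices to add damping along the gradient of a Lyapunov function. Kolathaya and Ames \cite{KA19} proved the counterpart for safety, in which damping along the gradient of a control barrier function (CBF) yields input-to-state safety (ISSf). Later work treats inverse optimality \cite{Krstic21} and unmatched disturbances \cite{COA26}.

Cohen and Belta \cite{CB23} brought these ideas together and posed the problem of making an adaptive system both ISS and ISSf. They derive an ISS controller from a control Lyapunov function (CLF) and pass it through a damped high order CBF filter. As in \cite{KA19}, the Lyapunov condition is given up when the two objectives conflict. The consequences can be severe. We show in Sec.~\ref{sec:examples} that, for the robot of \cite{CB23}, the damped barrier constraint forces a finite escape time from a safe initial state, even with exact parameter estimates. This raises the question studied here: \emph{if stability and safety are compatible when the parameters are known, must ISS and ISSf be compatible as well?}

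The closest results concern nominal safe stabilization. Mestres and Cort\'es \cite{MC24} relate it to compatible CLF--CBF pairs. Quartz, Fitzsimmons, and Liu \cite{QFL25} show that a compact safe set with a strictly compatible pair is a sublevel set of one Lyapunov function, so that the two damping directions agree on its boundary. A proper function cannot be constant on an unbounded boundary, which high order constraints commonly produce. A second approach uses quantities that diverge at the boundary, such as the Lyapunov--barrier functions of Wang and Krsti\'c \cite{WK26} and the barrier states of \cite{AST23}, for which a joint robustness notion is available. These are defined only in the interior of the safe set, whereas an ISSf controller must remain regular on and beyond its boundary. Backstepping gives joint guarantees for strict-feedback systems whose target lies on the constraint boundary \cite{KB06}.

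We make three contributions, all for unconstrained inputs, an interior equilibrium, and constraints satisfying a relative degree condition. First, we prove a safe version of Sontag's theorem. For matched parameters, nominal safe stabilizability is equivalent to the existence of an ISS controller whose initially safe trajectories obey an ISSf bound with any prescribed gain (Theorem~\ref{thm:main}). No compactness or growth condition is needed. Second, we show that this equivalence fails if all inflated sets of a prescribed barrier function must be invariant, as in \cite{KA19,CB23}. For one constraint and matched parameters, we characterize when that problem is solvable (Theorem~\ref{thm:criterion}) and, for single-input systems, identify the obstruction geometrically (Theorem~\ref{thm:recover}). Third, when the undamped CLF and CBF constraints are compatible and a growth bound holds, we modify the design of \cite{CB23} explicitly so that its filter preserves ISS (Theorem~\ref{thm:explicit}).

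Sec.~\ref{sec:prelim} states the problem. Secs.~\ref{sec:traj} and \ref{sec:level} treat the two forms of ISSf, Sec.~\ref{sec:explicit} gives the explicit design, Sec.~\ref{sec:examples} contains examples, and Sec.~\ref{sec:conclusion} concludes.

\section{Preliminaries and Problem Formulation}\label{sec:prelim}
\paragraph*{Notation}
We use the standard classes $\Kinf$, $\Kinf^e$, and $\mathcal{KL}$. We write $\|\cdot\|$ for the Euclidean norm, $L_fh=\nabla h\,f$, and $s_+=\max\{s,0\}$. Smooth means $C^\infty$. Throughout, $\D\subseteq\R^n$ is an open set containing the origin, and closed sets and supports are taken relative to $\D$. A \emph{size function} is a continuous positive definite function on $\D$ with compact sublevel sets, such as $\|x\|$ on $\R^n$. Any two size functions bound each other through $\Kinf$ functions \cite{Sontag22}.

\subsection{Input-to-state stability}
Consider the system
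\begin{equation}\label{eq:plant}
\dot x=f(x)+F(x)\theta+g(x)u,
\end{equation}
with $x\in\R^n$, $u\in\R^m$, and unknown $\theta\in\R^p$. Here $f$ and $g$ are smooth, $F$ is locally Lipschitz, $f(0)=0$, and $F(0)=0$. The regressor $F$ is \emph{matched} if $F=g\varphi$ with $\varphi$ locally Lipschitz. A \emph{controller} is a locally Lipschitz map $k:\D\times\R^p\to\R^m$. With an estimate $\hth$ and error $\tth=\theta-\hth$, the closed loop is
\begin{equation}\label{eq:cl}
\dot x=f(x)+F(x)\hth+g(x)k(x,\hth)+F(x)\tth.
\end{equation}
As in the Lyapunov and barrier conditions of \cite{CB23}, we treat $\hth$ and $\tth$ as independent inputs. Both are bounded and measurable, and all guarantees must be uniform in $\hth$.

\begin{definition}
System \eqref{eq:cl} is \emph{ISS on} $\D$ if its solutions remain in $\D$ for all $t\ge0$ and satisfy
\[
\omega(x(t))\le\beta(\omega(x(0)),t)+\iota(\|\tth\|_\infty)
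\]
for some size function $\omega$, $\beta\in\mathcal{KL}$, and $\iota\in\Kinf$.
\end{definition}

We allow $\D\neq\R^n$ because bounded obstacles rule out global safe stabilization by locally Lipschitz feedback (see \cite{MC24}). A \emph{stabilizer} is a locally Lipschitz $k_0:\D\to\R^m$ such that the origin is asymptotically stable for $X=f+gk_0$, and all solutions starting in $\D$ stay in $\D$ and converge to it. We use three standard facts.
\begin{itemize}
\item[(F1)] A locally Lipschitz $k_0$ is a stabilizer if and only if some smooth size function $V$ satisfies $L_XV<0$ for $x\ne0$ \cite{Kurzweil}. We call $V$ a \emph{Lyapunov function} for $k_0$.
\item[(F2)] Let $V$ and $\bar\rho$ be size functions with $V$ smooth, and let $\zeta$ be continuous and positive definite. If $\dot V\le-\zeta(x)$ whenever $\|\tth\|\le\bar\rho(x)$, then the system is ISS on $\D$. Conversely, a locally Lipschitz ISS system $\dot x=X+F\tth$ on $\R^n$ admits such functions with $\bar\rho(x)=\sigma(\|x\|)$ and $\sigma\in\Kinf$ \cite{SW95,Sontag08,Sontag22}.
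\item[(F3)] A continuous function on a closed set $Z$ is strictly dominated on $Z$ by a smooth function $\mu:\D\to\R_{\ge0}$ supported in any prescribed open neighborhood of $Z$. This follows from a partition of unity.
\end{itemize}

\subsection{Input-to-state safety}
Let $h^1,\dots,h^N$ be smooth constraint functions of orders $r_1,\dots,r_N$. Following \cite{XB22,CB23}, choose smooth $\alpha^j_i\in\Kinf^e$ and set
\begin{equation}\label{eq:chain}
\psi^j_0=h^j,\qquad \psi^j_i=L_f\psi^j_{i-1}+\alpha^j_i(\psi^j_{i-1})
\end{equation}
for $1\le i<r_j$. We assume that $L_g\psi^j_i$ and $L_F\psi^j_i$ vanish identically for $i\le r_j-2$. Thus $u$ and $\theta$ enter only the derivatives of the last functions $\psi^j\coloneqq\psi^j_{r_j-1}$. The safe set is
\[
\C=\{x\in\D\,|\,H(x)\ge0\},\qquad H\coloneqq\min_{i,j}\psi^j_i,
\]
and we assume $H(0)>0$ throughout. When $N=1$ we drop the index $j$. A stabilizer is \emph{safe} if $\C$ is forward invariant for $f+gk_0$.

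\begin{definition}
Let $\gamma\in\Kinf$. System \eqref{eq:cl} is \emph{trajectory ISSf} with gain $\gamma$ if every solution starting in $\C$ satisfies $H(x(t))\ge-\gamma(\|\tth\|_\infty)$. For $N=1$, it is \emph{levelwise ISSf} for $\psi$ with gain $\gamma$ if, for every $\delta\ge0$, the set $\{\psi\ge-\gamma(\delta)\}$ is forward invariant whenever $\|\tth\|_\infty\le\delta$.
\end{definition}

For $r=1$, levelwise ISSf is the definition used in \cite{CB23}. For $r>1$, it is the property established in the first step of the proof of \cite[Thm.~2]{CB23}. The rest of that proof deduces the invariance of an inflated version of $\C$, and hence trajectory ISSf with a possibly larger gain.

\begin{problem}
For each form of ISSf, determine when some controller makes \eqref{eq:cl} both ISS and ISSf.
\end{problem}

\begin{remark}
Such a controller can be paired with any estimator whose error is bounded, including those of \cite[Lem.~1]{CB23}. If also $\tth(t)\to0$, then ISS gives $x(t)\to0$, so the state lies in $\C$ from some finite time onward.
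\end{remark}

\section{Modular ISS with Trajectory ISSf}\label{sec:traj}
In this section we show that nominal safe stabilizability suffices for the first form of the problem. The difficulty is that an input pushing the state into $\C$ may increase a given Lyapunov function. The first lemma removes this conflict by changing the function in a thin layer around the boundary.

\begin{lemma}\label{lem:align}
Let $k_0$ be a stabilizer, let $v:\D\to\R^m$ be smooth, and put $X=f+gk_0$ and $Y=gv$. For each $j$, let $Z_j\subseteq\{\psi^j=0\}$ be a closed set on which $L_X\psi^j\ge0$ and $L_Y\psi^j>0$. Then there is a stabilizer $k_1$ with a Lyapunov function $W$ such that $L_YW<0$ on $\bigcup_jZ_j$.
\end{lemma}

\begin{proof}
Let $V$ be a Lyapunov function for $k_0$, and define
\[
k_1=k_0+\frac{|L_XV|}{2+2|L_YV|}\,v,\qquad X_1=f+gk_1.
\]
Then $L_{X_1}V\le\frac12L_XV$. Since $0\notin Z_j$, we also have $L_{X_1}\psi^j>0$ on $Z_j$. Hence the open set
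\[
O_j=\{x\ne0\,|\,L_{X_1}\psi^j(x)>0,\ L_Y\psi^j(x)>0\}
\]
contains $Z_j$. By (F3), there is a smooth $b_j\ge0$ supported in $O_j$ with
\begin{equation}\label{eq:bj}
b_jL_Y\psi^j>|L_YV|+1\quad\text{on }Z_j.
\end{equation}
Let $\{\pi_l\}_{l\ge1}$ be a locally finite smooth partition of unity on $\D$ with compact supports, and put $b_{jl}=\pi_lb_j$. The support of $b_{jl}$ is compact and omits the origin. We can therefore choose $\epsilon_{jl}>0$ such that, on all of $\D$,
\begin{equation}\label{eq:eps}
2\epsilon_{jl}\big(|L_{X_1}b_{jl}|+|L_Yb_{jl}|\big)\le\frac{\min\{1,\tfrac12|L_{X_1}V|\}}{2^lN}.
\end{equation}
Let $S=1-\tanh$, so that $0<S<2$, $S'<0$, and $S'(0)=-1$. Define
\[
W=V+\sum_{j,l}\epsilon_{jl}\,b_{jl}\,S(\psi^j/\epsilon_{jl}).
\]
The sum is locally finite, nonnegative, and zero near the origin, so $W$ is a smooth size function. For $E\in\{X_1,Y\}$,
\begin{align*}
L_EW=L_EV&+\sum_{j,l}b_{jl}\,S'(\psi^j/\epsilon_{jl})\,L_E\psi^j\\
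&+\sum_{j,l}\epsilon_{jl}\,S(\psi^j/\epsilon_{jl})\,L_Eb_{jl}.
\end{align*}
Every term of the first sum is nonpositive, by the definition of $O_j$. By \eqref{eq:eps}, the second sum is at most $\min\{1,\frac12|L_{X_1}V|\}$. Thus $L_{X_1}W\le\frac12L_{X_1}V<0$ for $x\neq0$. On $Z_j$, the terms of the first sum with index $j$ add up to $-b_jL_E\psi^j$. There, \eqref{eq:bj} gives $L_YW\le L_YV-b_jL_Y\psi^j+1<0$.
\end{proof}

After this change, an arbitrarily strong inward push at the boundary only helps $W$ decrease. The next lemma provides ISS through a saturated damping term, whose effect on the constraints is known in advance.

\begin{lemma}\label{lem:damp}
Let $F$ be matched, let $k_1$ be a stabilizer with Lyapunov function $W$, and put $X=f+gk_1$. Let $w_0>0$, and let $\rho$ be locally Lipschitz and bounded below by a size function. Then there is a controller for which \eqref{eq:cl} is ISS on $\D$ and
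\begin{align}
&\dot W<0\quad\text{if }W(x)\ge w_0\text{ and }\|\tth\|\le\rho(x),\label{eq:Wdec}\\
&\dot\psi^j\ge L_X\psi^j-(\rho+\|\tth\|)\|L_F\psi^j\|\quad\text{for all }j.\label{eq:psiloss}
\end{align}
\end{lemma}

\begin{proof}
By (F3), choose a smooth $\Lambda\ge1$ with $2\Lambda|L_XW|\ge\rho^2$ on $\{W\ge w_0\}$. Let $d(x)$ be the projection of $\Lambda(x)L_FW(x)\T$ onto the closed ball of radius $\rho(x)$ centered at zero. The projection is Lipschitz in both the point and the radius, so $d$ is locally Lipschitz. The controller
\[
k(x,\hth)=k_1(x)-\varphi(x)\big(\hth+d(x)\big)
\]
gives $\dot x=X+F(\tth-d)$, and \eqref{eq:psiloss} follows from $\|d\|\le\rho$.

Let $\bar\rho=\min\{\rho,\sqrt{2\Lambda|L_XW|}\}$. This function is continuous and positive definite, and it equals $\rho$ on $\{W\ge w_0\}$, so it is a size function. Suppose $\|\tth\|\le\bar\rho(x)$. If $\Lambda\|L_FW\|>\rho$, then
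\[
L_FW(\tth-d)\le\|L_FW\|(\|\tth\|-\rho)\le0.
\]
Otherwise $d=\Lambda L_FW\T$, and
\[
L_FW(\tth-d)\le\|\tth\|^2/(4\Lambda)\le\tfrac12|L_XW|.
\]
In both cases $\dot W\le\frac12L_XW$. This proves \eqref{eq:Wdec}, and ISS follows from (F2).
\end{proof}

\begin{assumption}\label{as:inward}
For every $x\in\C$ there is $u\in\R^m$ such that $L_g\psi^j(x)u>0$ for all $j$ with $\psi^j(x)=0$.
\end{assumption}

For $N=1$ this is the usual relative degree condition $L_g\psi\ne0$, imposed only on one face of $\C$.

\begin{theorem}\label{thm:main}
Let $F$ be matched and let Assumption~\ref{as:inward} hold. The following are equivalent.
\begin{enumerate}
\item There is a safe stabilizer on $\D$.
\item Some controller makes \eqref{eq:cl} ISS on $\D$ and trajectory ISSf.
\item For every $\gamma\in\Kinf$ and $\delta_0>0$, some controller makes \eqref{eq:cl} ISS on $\D$ and trajectory ISSf with gain $\gamma$, and keeps $\C$ forward invariant whenever $\|\tth\|_\infty\le\delta_0$.
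\end{enumerate}
\end{theorem}

\begin{proof}
Clearly 3) implies 2). If $k$ satisfies 2), then taking $\hth=\tth=0$ shows that $k(\cdot,0)$ is a safe stabilizer. It remains to derive 3) from 1).

Let $k_0$ be a safe stabilizer and put $Z_j=\{x\in\C\,|\,\psi^j(x)=0\}$. Invariance of $\C$ gives $L_{f+gk_0}\psi^j\ge0$ on $Z_j$. The sets $Z_j$ are closed and finite in number. Hence, by Assumption~\ref{as:inward}, each point of $\D$ has a neighborhood in which one constant input $u$ satisfies $L_g\psi^ju>0$ on $Z_j$ for every $j$. A partition of unity combines these inputs into a smooth $v$ such that $Y=gv$ satisfies $L_Y\psi^j>0$ on $Z_j$. Let $k_1$ and $W$ be given by Lemma~\ref{lem:align}.

Choose $w_0>0$ with $\{W\le w_0\}\subset\{H>0\}$. Choose a smooth, increasing, unbounded $M:\R_{\ge0}\to[1,\infty)$ with $-H\le M(W)$ on $\D$, and a smooth function
\[
\rho\ge\delta_0+W+\gamma^{-1}(2M(W)).
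\]
Apply (F3) to each $Z_j$ and add the results. This gives a smooth $\mu\ge0$, supported in $\{L_YW<0\}$, such that $X_2=f+g(k_1+\mu v)$ satisfies
\[
G_j\coloneqq L_{X_2}\psi^j-2\rho\|L_F\psi^j\|>0\quad\text{on }Z_j.
\]
Since $\mu L_YW\le0$, the function $W$ is a Lyapunov function for $k_1+\mu v$. Apply Lemma~\ref{lem:damp} to this stabilizer. The resulting closed loop is ISS on $\D$, satisfies \eqref{eq:Wdec}, and obeys
\begin{equation}\label{eq:G}
\dot\psi^j\ge G_j(x)\quad\text{if }\|\tth\|\le\rho(x).
\end{equation}

Now let $\delta=\|\tth\|_\infty$, and let $w$ be the smallest number in $[w_0,\infty)$ with $\delta_0+\gamma^{-1}(2M(w))\ge\delta$. Define the closed set
\[
\mathcal R=\C\cup\{W\le w\}.
\]
If $w=w_0$, which is the case when $\delta\le\delta_0$, then $\mathcal R=\C$. If $w>w_0$, then $2M(w)=\gamma(\delta-\delta_0)$. In both cases $H\ge-\gamma(\delta)$ on $\mathcal R$, so it suffices to show that $\mathcal R$ is forward invariant.

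We have $\rho\ge\delta$ on $\{W\ge w\}$, so $\{W\le w\}$ is forward invariant by \eqref{eq:Wdec}. Suppose instead that $x(t_1)\in\C$ and $W(x(t_1))>w$. For each $j$, either $\psi^j(x(t_1))>0$ or $x(t_1)\in Z_j$. In the latter case, \eqref{eq:G} and the continuity of $G_j$ give $\dot\psi^j>0$ near $x(t_1)$. Thus every $\psi^j$ is nonnegative on some interval $[t_1,t_2]$ with $t_2>t_1$. By \eqref{eq:chain}, if $\psi^j_i\ge0$ on this interval, then $\dot\psi^j_{i-1}>0$ whenever $\psi^j_{i-1}<0$, so $\psi^j_{i-1}$ also stays nonnegative. By induction, $x(t)\in\C$ on $[t_1,t_2]$. A solution in the closed set $\mathcal R$ therefore always remains there for some further time, which proves invariance.
\end{proof}

The constant $\delta_0$ is a design choice and need not bound the actual error. For a single constraint of order one, the same controller is also levelwise ISSf once the function describing $\C$ is chosen appropriately.

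\begin{corollary}\label{cor:redesign}
Let $N=r=1$, let $F$ be matched, let Assumption~\ref{as:inward} hold, and suppose that a safe stabilizer exists. For every $\gamma\in\Kinf$, there is a smooth $\tilde h$ with the same sign as $h$ and with $\tilde h\le h$ outside $\C$, such that some controller makes \eqref{eq:cl} ISS on $\D$ and levelwise ISSf for $\tilde h$ with gain $\gamma$.
\end{corollary}

\begin{proof}
Use the controller and notation of the preceding proof. We have $G>0$ on $\{h=0\}$, and the sublevel sets of $W$ are compact. Hence there is a smooth nondecreasing $A\ge1$ such that $G>0$ wherever $-2\le A(W)h\le0$. Let $\varsigma$ be smooth and nondecreasing, with $\varsigma(y)=y$ for $y\ge-1$ and $\varsigma(y)=-2$ for $y\le-2$. Set
\[
\tilde h=M(W)\,\varsigma\big(A(W)h\big).
\]
This function has the sign of $h$. Where $h<0$, either $\tilde h=M(W)A(W)h\le h$ or $\tilde h\le-M(W)\le h$.

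Suppose $\|\tth\|\le\delta$ and $\tilde h(x)<-\gamma(\delta)$. Then $h<0$, $W>w_0$, and $2M(W)>\gamma(\delta)$, so $\rho\ge\delta$. As a function of $(W,h)$ with $h<0$, $\tilde h$ is nonincreasing in $W$ and nondecreasing in $h$, and its $h$-derivative vanishes unless $A(W)h\ge-2$. Thus \eqref{eq:Wdec} and \eqref{eq:G} give $\dot{\tilde h}\ge0$, and $\{\tilde h\ge-\gamma(\delta)\}$ is forward invariant.
\end{proof}

\section{Modular ISS with Levelwise ISSf}\label{sec:level}
We now keep the barrier function fixed. Levelwise ISSf then restricts the controller on the whole region $\U\coloneqq\{\psi\le0\}$, and a boundary layer no longer suffices.

\begin{assumption}\label{as:level}
$N=1$, $\D=\R^n$, and $L_g\psi\ne0$ on $\U$.
\end{assumption}

\begin{theorem}\label{thm:criterion}
Let $F$ be matched, let Assumption~\ref{as:level} hold, and let $\gamma\in\Kinf$. Some controller makes \eqref{eq:cl} ISS and levelwise ISSf with gain $\gamma$ if and only if there are a stabilizer $k_0$ and $\sigma\in\Kinf$ such that, on $\U$,
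\begin{equation}\label{eq:criterion}
L_f\psi+L_g\psi\,k_0\ge\big(\gamma^{-1}(-\psi)+\sigma(\|x\|)\big)\|L_F\psi\|.
\end{equation}
\end{theorem}

\begin{proof}
Suppose \eqref{eq:criterion} holds. The function
\[
\rho(x)=\inf_{y\in\R^n}\{\sigma(\|y\|)+\|x-y\|\}
\]
is a Lipschitz size function with $\rho(x)\le\sigma(\|x\|)$. Apply Lemma~\ref{lem:damp} to $k_0$ and $\rho$. The closed loop is ISS, and on $\U$ it satisfies
\[
\dot\psi\ge\big(\gamma^{-1}(-\psi)-\|\tth\|\big)\|L_F\psi\|.
\]
The right side is nonnegative when $\psi\le-\gamma(\delta)$ and $\|\tth\|\le\delta$, which proves levelwise ISSf.

Conversely, let $k$ have both properties. Take $\hth=0$ and put $X=f+gk(\cdot,0)$. For $x\in\U$, apply levelwise ISSf with $\delta=\gamma^{-1}(-\psi(x))$ to the solutions starting at $x$ with constant errors of norm $\delta$. This gives
\[
L_X\psi(x)\ge\gamma^{-1}(-\psi(x))\|L_F\psi(x)\|.
\]
By (F2), there are a smooth size function $V$ and $\sigma\in\Kinf$ with $L_XV+\sigma(\|x\|)\|L_FV\|<0$ for $x\ne0$. For $x\in\U$, let $d_x$ maximize $L_F\psi(x)d$ over $\|d\|\le\sigma(\|x\|)$, and set
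\[
u_x=k(x,0)+\varphi(x)d_x+\epsilon_xL_g\psi(x)\T.
\]
For small $\epsilon_x>0$, this input satisfies $L_fV+L_gVu_x<0$ and the strict form of \eqref{eq:criterion} at $x$. With $u_x$ held constant, the first inequality persists in a neighborhood of $x$, and the second persists in the part of that neighborhood lying in $\U$. These neighborhoods and $\{\psi>0\}$ cover $\R^n$. Use a subordinate partition of unity to combine the inputs $u_x$ with $k(\cdot,0)$ on $\{\psi>0\}$. Both inequalities are affine in the input, so the result satisfies \eqref{eq:criterion} and is a stabilizer by (F1).
\end{proof}

The term $\gamma^{-1}(-\psi)$ in \eqref{eq:criterion} is what levelwise ISSf alone requires. The term $\sigma(\|x\|)$ is the additional cost of ISS. We next give a condition, depending only on $g$ and $\psi$, under which this cost can be met for every matched regressor.

\begin{definition}
The function $\psi$ is \emph{recoverable} if there is a smooth $v:\R^n\to\R^m$ with $L_g\psi\,v=1$ on $\U$ such that every solution of $dx/ds=g(x)v(x)$ starting in $\U$ reaches $\{\psi=0\}$.
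\end{definition}

Since $\psi$ increases at unit rate along these solutions, they can fail to arrive only by escaping to infinity. Thus, under Assumption~\ref{as:level}, $\psi$ is recoverable if the sets $\{-c\le\psi\le0\}$ are compact, or if $gv$ can be chosen with at most linear growth on $\U$.

\begin{theorem}\label{thm:recover}
Let Assumption~\ref{as:level} hold.
\begin{enumerate}
\item Suppose that some stabilizer keeps $\{\psi\ge0\}$ forward invariant and that $\psi$ is recoverable. Then, for every matched $F$ and every $\gamma\in\Kinf$, some controller makes \eqref{eq:cl} ISS and levelwise ISSf with gain $\gamma$.
\item Suppose that $m=1$ and that $\psi$ is not recoverable. Then there is a smooth matched $F$, with $p=1$, for which no controller makes \eqref{eq:cl} both ISS and levelwise ISSf, whatever the gain.
\end{enumerate}
In particular, for $m=1$ the two hypotheses of 1) are necessary and sufficient for both properties to be achievable for every matched $F$.
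\end{theorem}

\begin{proof}
1) Let $v$ witness recoverability, and let $\phi_s$ be the flow of $Y=gv$. Lemma~\ref{lem:align} gives a stabilizer $k_1$ with a Lyapunov function $W_1$ such that $L_YW_1<0$ on $\{\psi=0\}$. The closed set $\U\cap\{L_YW_1\ge0\}$ therefore lies in $\{\psi<0\}$. By (F3), there is a smooth $\kappa\ge0$ supported in $\{\psi<0\}$ with $\kappa>L_YW_1$ on $\U$. Define
\[
B(x)=\int_0^{-\psi(x)}\kappa(\phi_s(x))\,ds\quad\text{for }x\in\U,
\]
and $B=0$ elsewhere. Recoverability makes $B$ well defined and smooth on $\{\psi<0\}$. Near a point of $\{\psi=0\}$, the arcs of integration are short and miss the support of $\kappa$, so $B$ vanishes there. Thus $B$ is smooth. Moreover,
\[
B(\phi_t(x))=\int_t^{-\psi(x)}\kappa(\phi_s(x))\,ds,
\]
which gives $L_YB=-\kappa$.

Hence $W=W_1+B$ is a smooth size function that equals $W_1$ outside $\U$ and satisfies $L_YW<0$ on $\U$. By (F3), choose a smooth $\mu\ge0$ supported in $\{L_YW<0\}$ and so large on $\U$ that $k_0=k_1+\mu v$ satisfies both $L_{f+gk_0}W<0$ and \eqref{eq:criterion} there, with $\sigma(s)=s$. Outside $\U$ we have $L_{f+gk_0}W\le L_{f+gk_1}W_1$. Thus $k_0$ is a stabilizer, and Theorem~\ref{thm:criterion} applies.

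2) We use a funnel argument in the manner of Wa\.zewski \cite[Ch.~X]{Hartman}. Fix a smooth $v$ with $v=1/L_g\psi$ on $\U$ and $v(0)=0$, and let $\phi_s$ be the flow of $Y=gv$. By hypothesis, the solution from some $x_0$ with $\psi(x_0)<0$ never reaches $\{\psi=0\}$. Its maximal interval $[0,s^*)$ then satisfies $s^*\le-\psi(x_0)$, and $\|\phi_s(x_0)\|\to\infty$ as $s\to s^*$.

Let $\xi$ be a local parametrization of the hypersurface $\{\psi=\psi(x_0)\}$ with $\xi(0)=x_0$, and put $\Phi(z,s)=\phi_s(\xi(z))$. This map is defined on a relatively open subset of $\R^{n-1}\times[0,s^*)$ containing $\{0\}\times[0,s^*)$. It satisfies $\psi(\Phi(z,s))=\psi(x_0)+s<0$, and it is injective with invertible derivative. We use $(z,s)$ as coordinates. In them $Y=\partial/\partial s$, and $g$ is parallel to $Y$. For any input and any matched $F$, we therefore have $\dot z=P(z,s)$, where $P$ is the $z$-component of $f$.

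Choose a $C^1$ function $R:[0,s^*)\to\R_{>0}$ with $R'<0$, so small that on
\[
\mathcal T=\{(z,s)\,|\,0\le s<s^*,\ \|z\|\le R(s)\}
\]
the map $\Phi$ is defined and $\|\Phi(z,s)-\Phi(0,s)\|\le1$. This is possible because a constant radius works on each compact subinterval. The restriction of $\Phi$ to $\mathcal T$ is proper, so it is a homeomorphism onto a closed set. By (F3), there is a smooth $\lambda\ge1$ on $\R^n$ with $\lambda\circ\Phi\ge\|P\|/|R'|$ on $\mathcal T$. Take $F=\lambda Y$, which is matched and vanishes at the origin.

Let $k$ be levelwise ISSf. When $\hth=\tth=0$, every set $\{\psi\ge-c\}$ with $c\ge0$ is invariant, so
\begin{equation}\label{eq:monotone}
L_f\psi+L_g\psi\,k(\cdot,0)\ge0\quad\text{on }\U.
\end{equation}
Now take $\hth=0$ and $\tth=1$. By \eqref{eq:monotone}, $\dot s\ge\lambda\ge1$ in $\mathcal T$, and hence $\|dz/ds\|\le|R'(s)|$. Fix $s_1\in(0,s^*)$ and follow the solution through $(0,s_1)$ backward in time. While it is in $\mathcal T$, it satisfies
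\[
\|z(s)\|\le R(s)-R(s_1)<R(s).
\]
It therefore stays in the compact set $\mathcal T\cap\{s\le s_1\}$ until it reaches $s=0$, which takes finite time. Thus every point $\phi_{s_1}(x_0)$ is reached from the closed unit ball around $x_0$ under the constant error $\tth=1$. These points are unbounded, so the closed loop is not ISS.

For the last statement, the first hypothesis of 1) is also necessary, since $k(\cdot,0)$ satisfies it whenever $k$ has both properties.
\end{proof}

\section{An Explicit Design}\label{sec:explicit}
The preceding constructions use partitions of unity. Under quantitative hypotheses, the Lyapunov function can instead be modified by a formula, and matching is not needed. For a function $V$, write $\dot{\hat V}(x,\hth,u)=L_fV+L_FV\hth+L_gVu$.

\begin{assumption}\label{as:explicit}
$N=1$, $\D=\R^n$, and $L_g\psi$ never vanishes. With $v=L_g\psi\T/\|L_g\psi\|^2$, there are a smooth $V$ and constants $c_1,c_2,c_3,a,\ell>0$ such that $c_1\|x\|^2\le V\le c_2\|x\|^2$ and
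\begin{equation}\label{eq:growth}
L_gV\,v\le\ell\sqrt V.
\end{equation}
Moreover, for every $(x,\hth)$ some $u$ satisfies
\begin{equation}\label{eq:undamped}
\dot{\hat V}(x,\hth,u)\le-c_3V,\qquad\dot{\hat\psi}(x,\hth,u)\ge-a\psi.
\end{equation}
\end{assumption}

Condition \eqref{eq:undamped} asks that the two constraints of \cite{CB23} be compatible before damping is added. Define
\begin{equation}\label{eq:W}
\begin{gathered}
\eta=\min\Big\{\frac1\ell,\frac{c_3}{4a\ell}\Big\},\qquad K=\frac{2\ell}{\eta},\\
e=(\eta\sqrt V-\psi)_+,\qquad W=V+Ke^2.
\end{gathered}
\end{equation}
Since $\psi(0)>0$, we have $W=V$ near the origin, and $\nabla W$ is locally Lipschitz. Like the functions in \cite{WK26}, $W$ depends only on $(V,\psi)$, but it stays finite across the boundary. We also use the weight
\[
\chi=\min\Big\{1,\Big(1-\frac{2\psi}{\eta\sqrt V}\Big)_+\Big\},\qquad\chi(0)=0,
\]
which is locally Lipschitz, equals one on $\U$, and vanishes near the origin.

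\begin{theorem}\label{thm:explicit}
Let Assumption~\ref{as:explicit} hold, let $0<c<\min\{c_3/2,a\}$, and let $\varepsilon_V,\varepsilon_h>0$. Then the constraint
\begin{equation}\label{eq:Wclf}
\dot{\hat W}(x,\hth,u)\le-cW-\|L_FW\|^2/\varepsilon_V
\end{equation}
is strictly feasible for all $x\ne0$ and all $\hth$. If $k_W$ is any controller satisfying \eqref{eq:Wclf}, then
\begin{equation}\label{eq:filter}
k=k_W+\chi\Big(\frac{\|L_F\psi\|^2}{\varepsilon_h}-a\psi-\dot{\hat\psi}(x,\hth,k_W)\Big)_+v
\end{equation}
makes \eqref{eq:cl} levelwise ISSf with gain $\gamma(\delta)=\varepsilon_h\delta^2/(4a)$, and ISS with
\begin{equation}\label{eq:issbound}
c_1\|x(t)\|^2\le\exp(-ct)\,W(x(0))+\frac{\varepsilon_V}{4c}\|\tth\|_\infty^2.
\end{equation}
\end{theorem}

\begin{proof}
For $x\ne0$,
\begin{equation}\label{eq:gradW}
\nabla W=\big(1+K\eta e/\sqrt V\big)\nabla V-2Ke\nabla\psi.
\end{equation}
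We have $2e\psi=2e(\eta\sqrt V-e)\le\eta^2V-e^2$ and $Ka\eta^2=2a\ell\eta\le c_3/2$. An input satisfying \eqref{eq:undamped} therefore gives
\begin{equation}\label{eq:Wnom}
\dot{\hat W}\le-c_3V+2Kae\psi\le-\tfrac{c_3}{2}V-aKe^2<-cW.
\end{equation}
If $L_gW(x)\ne0$, then \eqref{eq:Wclf} is strictly feasible. If $L_gW(x)=0$, then \eqref{eq:Wnom} reads $L_fW+L_FW\hth<-cW$ for every $\hth$. This forces $L_FW(x)=0$, so \eqref{eq:Wclf} holds strictly.

Next, \eqref{eq:growth}, \eqref{eq:gradW}, and $\eta\ell\le1$ give
\[
L_gW\,v\le\ell\sqrt V+K\eta\ell e-2Ke\le\ell\sqrt V-Ke.
\]
Where $\chi>0$ we have $e>\eta\sqrt V/2$, and hence $L_gW\,v<0$. The correction in \eqref{eq:filter} thus cannot increase $\dot{\hat W}$, so $k$ satisfies \eqref{eq:Wclf}. Young's inequality gives $\dot W\le-cW+\varepsilon_V\|\tth\|^2/4$, which yields forward completeness and \eqref{eq:issbound}.

On $\U$ we have $\chi=1$, so $k$ satisfies
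\begin{equation}\label{eq:cbf}
\dot{\hat\psi}(x,\hth,k)\ge-a\psi+\|L_F\psi\|^2/\varepsilon_h.
\end{equation}
Hence $\dot\psi\ge-a\psi-\varepsilon_h\|\tth\|^2/4$ on $\U$. The right side is nonnegative when $\psi\le-\gamma(\delta)$ and $\|\tth\|\le\delta$.
\end{proof}

\begin{remark}
With $W$ replaced by $V$ and $\chi$ by one, \eqref{eq:filter} is the closed form of the quadratic program filter in \cite{CB23}. The two modifications leave its safety gain unchanged. If $F$ is matched and a locally Lipschitz $k_0(x)-\varphi(x)\hth$ satisfies \eqref{eq:undamped}, then by \eqref{eq:Wnom} we may take
\begin{equation}\label{eq:kW}
k_W=k_0-\varphi\big(\hth+L_FW\T/\varepsilon_V\big).
\end{equation}
In general, strict feasibility provides a locally Lipschitz $k_W$ away from the origin. Regularity at the origin is the same question for $W$ as for $V$, since they agree there.
\end{remark}

\section{Examples}\label{sec:examples}
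\paragraph*{Finite escape under the damped constraint}
The planar robot of \cite{CB23} is a double integrator with position $q$ and drag regressor $\mathrm{diag}(\dot q\|\dot q\|)$. The obstacle has center $q_o=(-1,1)$ and radius $1/2$. With $z=q-q_o$ and $y=\|z\|^2$, the design in \cite{CB23} uses $\psi=\dot y+y-1/4$ and imposes \eqref{eq:cbf} at every state, with $a=1/2$ and $\varepsilon_h=1$. By the Cauchy--Schwarz inequality,
\[
\|L_F\psi\|^2=4\|\dot q\|^2(z_1^2\dot q_1^2+z_2^2\dot q_2^2)\ge\tfrac12\|\dot q\|^2\dot y^2\ge\frac{\dot y^4}{8y}.
\]
Take $\hth=\theta$ and put $s=\dot y/y$. Then \eqref{eq:cbf} implies
\[
\dot s\ge\tfrac18y^2s^4-s^2-\tfrac32s-\tfrac12.
\]
On $\{y\ge2,\ s\ge3\}$ this gives $\dot s\ge s^2$ and $\dot y>0$, so that region is invariant. It contains the safe state $q=0$, $\dot q=(3/2,-3/2)$. From this state, every controller satisfying \eqref{eq:cbf} everywhere produces escape to infinity by $t=1/3$. This is consistent with \cite[Thm.~2]{CB23}, which concerns the maximal interval of existence. In \cite[Ex.~2]{Krstic21} finite escape is caused by the nominal input, whereas here the constraint forces it.

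Assumption~\ref{as:inward} holds for this robot, since $L_g\psi=2z\T\ne0$ on $\C$. Theorem~\ref{thm:main} therefore gives ISS and trajectory ISSf on the whole region of attraction of any locally Lipschitz nominal feedback that is safe and asymptotically stabilizing.

\paragraph*{A barrier function that is not recoverable}
Consider
\begin{gather*}
\dot x_1=u+\theta(\exp(x_1)-1),\qquad\dot x_2=-x_2,\\
h=2-x_2-\exp(-x_1).
\end{gather*}
The function $h$ is concave, $h(0)=1$, and $L_gh>0$. The nominal feedback $k_0=-x_1$ gives $\dot x=-x$ and, by concavity, $\dot h\ge1-h$. Thus Theorem~\ref{thm:main} and Corollary~\ref{cor:redesign} apply. With $V=\|x\|^2/2$, all of Assumption~\ref{as:explicit} holds except \eqref{eq:growth}.

However, the horizontal lines with $x_2\ge2$ never meet $\C$. Let $k$ be levelwise ISSf for $h$, take $\hth=0$ and $\theta=10$, and put $y=\exp(-x_1)$. By \eqref{eq:monotone}, $\dot y\le x_2-10(1-y)$ on $\U$. Start from $y=1/2$ and $x_2=4$. For $t\le1/2$ we have $2<x_2\le4$, so the solution stays in $\U$ and $\dot y\le-1$. Hence $x_1$ escapes to infinity by $t=1/2$. No controller is both ISS and levelwise ISSf for this $h$, and \eqref{eq:growth} cannot be omitted from Theorem~\ref{thm:explicit}.

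\paragraph*{A wall constraint}
Consider $\ddot q=\theta\dot q|\dot q|+u$ with $h=1+q$ and $\psi=\dot q+(1+q)/2$. Put $y=q+\dot q$ and take $V=(q^2+y^2)/2$, as in \cite{CB23}. On the face $\psi=0$ of $\C$ we have $\dot q=-(1+q)/2$ and $y=(q-1)/2$. For $q>1$, the constraint \eqref{eq:cbf} there forces
\[
\dot{\hat V}\ge q\dot q+y\big(\dot q/2+\dot q^4/\varepsilon_h\big),
\]
which is positive for large $q$, whatever the value of $\varepsilon_h$. So the damped barrier constraint is incompatible with any decrease of $V$, even on the boundary of $\C$.

On the other hand, $k_0=-(q+3\dot q)/2$ gives the nominal derivatives $\dot\psi=1/2-\psi$ and $\dot V=-q^2+qy-y^2/2\le-V/3$. Assumption~\ref{as:explicit} holds with $a=1$, $c_3=1/3$, and $\ell=\sqrt2$, and \eqref{eq:W} becomes
\[
W=V+48\Big(\tfrac1{24}\sqrt{q^2+y^2}-\psi\Big)_+^2.
\]
The controller \eqref{eq:filter} with \eqref{eq:kW} makes the closed loop ISS, with any rate $c<1/6$ in \eqref{eq:issbound}, and levelwise ISSf with gain $\varepsilon_h\delta^2/4$.

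\section{Conclusion}\label{sec:conclusion}
For matched parameters and under a relative degree condition, nominal safe stabilizability is exactly what a modular adaptive controller needs in order to be ISS and trajectory ISSf. Invariance of all inflated sets of a prescribed barrier function is a stronger demand. It can exclude ISS, and we characterized when it does so for a single constraint.

Our constructions may use large inputs and steep gains near the boundary, and we have not addressed input bounds. Necessary and sufficient conditions for unmatched parameters remain open, as does a geometric converse to Theorem~\ref{thm:recover} for systems with several inputs.

\end{document}
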